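# Nonlinear integration lets wide, slow units encode a fast Ornstein–Uhlenbeck input

Claude

*Autonomous unpublished manuscript*

**Abstract.** A unit that relaxes slowly is expected to know little about the present value of a rapidly changing input. We show that, for large units, this depends on the order in which signals are combined and transformed. We consider $N$ uncoupled noisy nodes with timescale $\tau_P$, driven by an isotropic Ornstein–Uhlenbeck input of fixed dimension $d$ and timescale $\tau_I$, and maximize the equal-time mutual information over weights and thresholds. Under *nonlinear summation*, it never exceeds $\frac d2\log(1+\tau_I/\tau_P)$, whatever the size and activation function. Under sigmoidal *nonlinear integration* with one threshold per node, it diverges with $N$ at every fixed timescale ratio. For $d\ge3$ it grows as $\frac d5\log(N\tau_I^2/\tau_P^2)$. A periodic activation raises the coefficient to $d/4$, which no bounded drive can exceed. For timescale ratios that are powers of $N$, we locate the exponents at which these two laws break down. The unit stores a noisy image of the input trajectory, and the present input is recovered as its free end.

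## I. Introduction

Neural populations and signaling networks represent changing signals with components that are noisy and respond with a lag. Their accuracy depends on the number of components, on their timescales, and on the nonlinearity through which they receive the signal.

Nicoletti and Busiello [1] compared two placements of this nonlinearity. In nonlinear summation it acts on each incoming signal, and in nonlinear integration it acts on their weighted sum. For random weights, they found numerically that integration transmits more information, and that embedding a small input in a large processing unit helps. Their analysis takes the input to be infinitely slow, because interactions from fast to slow units generate no equal-time information under timescale separation [2,3]. This leaves two questions. Does the advantage of integration survive when both schemes are optimized? And is a slow input still needed when the processing unit is large?

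Earlier results do not answer them. Classical large-population estimates concern static stimuli [4]. For changing stimuli, the learning rate describes the balance between acquiring and losing information [5]. In simple signaling models, nonlinear production is known not to improve on the optimal linear filter, when accuracy is measured by linear correlation [6]. The closest mathematical work is that of Pemantle, Peres, Pitman and Yor [7], who recovered the endpoint of a Brownian path from an exactly known occupation measure by means of cut points. We borrow this idea. Their theorem involves neither noise nor rates, and both are central here.

In this work, we treat an Ornstein–Uhlenbeck input and a unit of uncoupled nodes, without assuming timescale separation. We first obtain the exact information ceiling of summation. Then, for inputs of dimension at least three, we determine the leading growth of the information attainable by integration. Finally, we bound the size at which a slow unit starts to encode a fast input, and examine inputs of low dimension. All proofs are in the Supplemental Material (SM).

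## II. Results

### A. Multiscale encoding system

An input $s\in\mathbb R^d$ drives a processing unit $x\in\mathbb R^N$ through

$$\tau_I\dot s=-s+\sqrt{2\tau_I}\,\xi_I,\qquad \tau_P\dot x=-x+F(s)+\sqrt{2\tau_P}\,\xi_P, \tag{1}$$

where $\xi_I$ and $\xi_P$ are independent standard white noises. This is the first stage of the model of Ref. [1], with $d=M_I$, $N=M_P$, and identity intra-unit and diffusion matrices. We write $\lambda=\tau_I/\tau_P$, so a fast input has small $\lambda$. We study the stationary mutual information $I_{IP}=I(s(t);x(t))$, in nats.

The two schemes are

$$F_i^{\rm ns}(s)=b_i+\sum_{j=1}^dA_{ij}\phi_j(s_j),\qquad F_i^{\rm int}(s)=g\,\phi(w_i\cdot s-\theta_i). \tag{2}$$

For summation, the weights are unrestricted and the $\phi_j$ are arbitrary functions with finite Gaussian variance. For integration, $g>0$ is fixed and $w_i,\theta_i$ are unrestricted. Each processing node has its own threshold, whereas Ref. [1] attaches biases to the sending nodes.

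We denote by $\mathcal C$ the supremum of $I_{IP}$ over a class of drives:

- $\mathcal C^{\rm ns}$: summation.
- $\mathcal C^{\rm sig}$: integration with a given nondecreasing $\phi$ having limits $\pm1$, such as $\tanh$.
- $\mathcal C^{\rm per}$: integration with $\phi=\cos$.
- $\mathcal C^{\rm all}$: all measurable drives with $|F_i|\le g$.

Let $X_u=s(-\tau_Iu)$ be the input at age $u$. The stationary state at time zero is

$$x=Y+Z,\qquad Y=\mu(F),\qquad \mu(f)=\int_0^\infty\lambda e^{-\lambda u}f(X_u)\,du, \tag{3}$$

where $Z$ is a standard Gaussian vector independent of the input. Each node thus makes one noisy measurement of the discounted occupation measure $\mu$.

### B. Exact ceiling for nonlinear summation

Let $\Sigma$ be the covariance of $Y$. The quantity $n_{\rm eff}={\rm Tr}[\Sigma(1+\Sigma)^{-1}]$ counts the signal directions that rise above the noise. In the SM we show that every square-integrable drive satisfies

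$$I_{IP}\le\frac d2\log\Big(1+\frac{\lambda\,n_{\rm eff}}d\Big). \tag{4}$$

Under summation the signal spans at most $d$ directions, however many nodes receive it.

**Theorem 1.** *For all $d$, $N$ and $\lambda$,*

$$\mathcal C^{\rm ns}\le\frac d2\log(1+\lambda),$$

*with equality when $N\ge d$. A summation drive with $|F_i|\le g$ also satisfies $I_{IP}\le\frac d2\log(1+g^2N/d)$.*

The ceiling is approached by a linear drive of large gain. Neither a different activation function nor a larger unit can raise it.

### C. Sharp information laws for nonlinear integration

We now let $N\to\infty$ with $d$ and $g$ fixed and

$$\lambda=N^{\beta+o(1)}. \tag{5}$$

Every fixed timescale ratio, however small, corresponds to $\beta=0$. For $\beta<0$, the input becomes infinitely faster than the unit. Our main result is the following.

**Theorem 2.** *Let $d\ge3$ and assume Eq. (5).*

*(a) If $\beta>-\frac{d-2}{2d+1}$, then*

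$$\frac{\mathcal C^{\rm sig}}{\log N}\to d\,\min\Big\{\frac{1+2\beta}5,\,1\Big\}. \tag{6}$$

*(b) If $\beta>-\frac{d-2}{2d}$, then*

$$\lim\frac{\mathcal C^{\rm per}}{\log N}=\lim\frac{\mathcal C^{\rm all}}{\log N}=d\,\frac{1+2\beta}4. \tag{7}$$

*In either case, write the limit as $d\gamma$. For every $\epsilon>0$ there are i.i.d. random pairs $(w_i,\theta_i)$, with a law depending on $N$, and a decoder that uses these pairs and the single snapshot $x(t)$. Its estimate satisfies $|\hat s-s(t)|\le N^{-\gamma+\epsilon}$ with probability tending to one.*

At a fixed timescale ratio, summation therefore saturates while sigmoidal integration gains $\frac d5\log N$. If both drives are bounded by $g$, integration has the strictly larger exponent throughout the range of (a).

The exponents have a simple origin. The input covers its last distance $r$ in a time of order $r^2$, so this piece of trajectory has mass $\lambda r^2$ under $\mu$. It crosses the threshold surfaces of about $Nr$ sigmoidal nodes. It is detectable when $Nr(\lambda r^2)^2\gtrsim1$, that is, when $r\gtrsim(N\lambda^2)^{-1/5}$. With a periodic activation all $N$ nodes can respond, and $1/5$ becomes $1/4$.

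The difficulty is to recognize which piece of the trajectory is the last one. For $d\ge3$, a single strand leaves the present position, and it passes through narrow necks at a positive fraction of scales. Two strands leave every earlier position, and they very rarely share a neck. Our decoder counts these necks.

The decoder has to be nonlinear. For every drive, an affine estimate of a component of $s$ has mean-square error at least $1/(1+\lambda)$ (see SM). A Gaussian approximation of the joint distribution therefore misses the growth with $N$ at fixed $\lambda$.

### D. Size needed to overcome a timescale gap

Equation (4) also limits integration, and it covers a stronger form of summation in which every connection has its own sigmoid. Let $\mathcal C^{\rm syn}$ refer to drives $F_i=\sum_jA_{ij}\phi_{ij}(s_j)$, with each $\phi_{ij}$ monotone, $|\phi_{ij}|\le1$, and $\sum_j|A_{ij}|\le g$. Write $t_+=\max(t,0)$.

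**Theorem 3.** *Let $d\ge1$ and assume Eq. (5). Set $\zeta=\beta+\vartheta(1+\beta)_+$, where*

$$\vartheta^{\rm sig}=\frac d{d+3},\qquad\vartheta^{\rm all}=\frac d{d+2},\qquad\vartheta^{\rm syn}=\frac14.$$

*For each of these classes, $\limsup\mathcal C/\log N\le d\,\zeta_+/2$. If $\zeta<0$, then $\mathcal C\to0$.*

For $d\ge3$ this has three consequences.

First, the thresholds on $\beta$ in Theorem 2 are exact. The bounds of Theorem 3 meet Eqs. (6) and (7) at those thresholds and have larger slopes. Hence each law fails for every $\beta$ strictly between $-1/2$ and its threshold.

Second, suppose $\tau_P/\tau_I\to\infty$ and $N=(\tau_P/\tau_I)^{\nu}$. Summation retains no information for any $\nu$, whereas

$$\mathcal C^{\rm sig}\to0\ \text{ if }\nu<2+\frac3d,\qquad\mathcal C^{\rm sig}\to\infty\ \text{ if }\nu>2+\frac5{d-2}. \tag{8}$$

Third, at fixed $\lambda$, giving each connection its own sigmoid yields a coefficient of at most $d/8$. This is below the $d/5$ obtained by mixing the input components before the nonlinearity.

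### E. Low-dimensional inputs

The neck argument uses $d\ge3$. A second mechanism works in every dimension: the spatial roughness of $\mu$ reveals the same measure with twice the discount rate.

**Theorem 4.** *For all fixed $d\ge1$, $g>0$ and $\lambda>0$, $\mathcal C^{\rm sig}\to\infty$ as $N\to\infty$.*

For $d=1$, Theorem 3 limits this growth to $(\frac18+o(1))\log N$. Equation (6) is therefore false for scalar inputs.

## III. Discussion

In the system (1), the advantage of integration survives optimization of both schemes and becomes unbounded in large units. The independence of a slow unit from a fast input [2,3] holds at every fixed size, since $n_{\rm eff}\le N$ in Eq. (4). It holds uniformly in size for summation. For integration with $d\ge3$, a polynomial number of nodes defeats it, and the required exponent tends to two as $d$ grows.

These statements concern optimized weights. Our random ensembles have weights that grow with $N$, unlike the fixed-variance ensemble of Ref. [1]. We have not determined the growth rate for $d=1,2$, nor the behavior between the two exponents in Eq. (8). Couplings within the processing unit, which introduce further relaxation rates, also remain to be treated.

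---

# Supplemental Material

We set $\tau_I=1$. By reversibility, $(X_u)_{u\in\mathbb R}$ is a stationary solution of $dX=-X\,du+\sqrt2\,dB$, and $X_0$ is the present input. Its transition density at lag $v$ is at most $C(1+v^{-d/2})$. Constants $c,C$ do not depend on $N$. We write $H$ for differential entropy and $\|U\|=(\mathbb E|U|^2)^{1/2}$. Throughout, $\alpha=1$ for sigmoidal drives and $\alpha=0$ for periodic or arbitrary bounded drives.

## SI. Information balance and nonlinear summation

We need a continuity estimate of the type proved in Ref. [8].

**Lemma S1.** *Let $U,V\in\mathbb R^N$ be square integrable, and let $Z$ be standard Gaussian and independent of $(U,V,S)$. Then*

$$|H(U+Z\mid S)-H(V+Z\mid S)|\le\sqrt N\,\|U-V\|+\tfrac12\|U-V\|^2.$$

*Proof.* Let $q$ be the conditional density of $V+Z$ given $S$. The Hessian of $-\log q$ is the identity minus a covariance matrix. Also $-\nabla\log q(V+Z)=\mathbb E[Z\mid V+Z,S]$, whose $L^2$ norm is at most $\sqrt N$. Apply Taylor's inequality around $V+Z$ to the bound $H(U+Z\mid S)\le-\mathbb E\log q(U+Z)$. Then exchange $U$ and $V$. ∎

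### A. Proof of Eq. (4)

Write $I=I_{IP}$, which is at most $\frac12\log\det(1+\Sigma)<\infty$. Let $Y(t)$ be the signal at time $t$. For $h>0$, put $S=s(h)$ and $I_h=I(S;Y(0)+Z)$. We bound $I-I_h$ from both sides.

Since $Y(h)$ and $Y(0)$ have the same law,

$$I-I_h=H(Y(0)+Z\mid S)-H(Y(h)+Z\mid S).$$

The process $F(s(t))$ is continuous in $L^2$, so

$$\|Y(h)-e^{-\lambda h}Y(0)-(1-e^{-\lambda h})F(S)\|=o(h).$$

By Lemma S1, the last entropy equals $H(e^{-\lambda h}Y(0)+Z\mid S)+o(h)$.

The I-MMSE identity [9] states that $\frac{d}{dv}H(\sqrt vY+Z\mid S)$ is half the minimum mean-square error of $Y$ given $(\sqrt vY+Z,S)$. The best affine estimator that ignores $S$ has error ${\rm Tr}[\Sigma(1+v\Sigma)^{-1}]$. Integrating over $e^{-2\lambda h}\le v\le1$ gives

$$I-I_h\le\lambda h\,n_{\rm eff}+o(h). \tag{S1}$$

On the other hand, $S=e^{-h}s(0)+\sqrt{1-e^{-2h}}\,G$, where $G$ is standard Gaussian and independent of $(s(0),x(0))$. The conditional entropy power inequality, divided by $2\pi e$, reads

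$$e^{-2I_h/d}\ge e^{-2h}e^{-2I/d}+1-e^{-2h}.$$

Equivalently, $e^{2(I-I_h)/d}\ge1+(1-e^{-2h})(e^{2I/d}-1)$. Insert Eq. (S1) and let $h\to0$. This gives $e^{2I/d}-1\le\lambda n_{\rm eff}/d$. ∎

### B. Linear readouts and proof of Theorem 1

Let $f_n$ be the Hermite component of degree $n$ of a scalar function $f$. These components are uncorrelated and decay at rate $n$. Hence

$${\rm Var}\,\mu(f)=\sum_{n\ge1}\frac\lambda{\lambda+n}\|f_n\|^2,\qquad{\rm Cov}(s_j,\mu(f))=\frac\lambda{1+\lambda}\mathbb E[s_jf(s)]. \tag{S2}$$

Take $f=v\cdot F$. The squared correlation of $v\cdot x$ with $s_j$ is then at most $\lambda/(1+\lambda)$, which is the claim on affine estimates in Sec. II C.

For summation, ${\rm rank}\,\Sigma\le d$, so $n_{\rm eff}\le d$ and Eq. (4) gives the ceiling. To approach it, take $F_i=As_i$ for $i\le d$, set the other drives to zero, and let $A\to\infty$. The pairs $(s_i,x_i)$ are independent and Gaussian, with squared correlation tending to $\lambda/(1+\lambda)$.

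Finally, if $|F_i|\le g$, then ${\rm Tr}\,\Sigma\le g^2N$. Concavity gives $\frac12\log\det(1+\Sigma)\le\frac d2\log(1+g^2N/d)$. ∎

## SII. Upper bounds for bounded drives

### A. Upper bounds in Theorem 2

Let $U,U'$ be jointly Gaussian and standard, with correlation at least $e^{-h}$. Their average is independent of their difference and has density at most $\pi^{-1/2}$. Any given level thus lies between them with probability at most $\pi^{-1/2}\mathbb E|U-U'|\le\sqrt h$.

Integrating over levels gives $\mathbb E|\varphi(U)-\varphi(U')|^2\le4\sqrt h$ for every monotone $\varphi$ with $|\varphi|\le1$. Therefore, if $s,s'$ are jointly Gaussian standard vectors with cross-covariance $\varrho\,\mathbb 1$ and $\varrho\ge e^{-h}$,

$$\|F(s)-F(s')\|^2\le4g^2Nh^{\alpha/2}. \tag{S3}$$

For $\alpha=0$ this follows from boundedness alone.

Let $Q$ be side information, with $(X,Q)$ independent of $Z$, and let $Y'$ be a function of $Q$. The chain rule and the Gaussian channel bound give

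$$I_{IP}\le I(X_0;Q)+I(Y;x\mid Q)\le I(X_0;Q)+\tfrac12\|Y-Y'\|^2.$$

First take $Q=(X_u)_{u\ge h}$, and define $Y'$ by replacing $X_u$ with $X_h$ for $u<h$. Then

$$I(X_0;Q)=-\tfrac d2\log(1-e^{-2h})\le\tfrac d2\log(1+1/h),$$

and Eq. (S3) gives $\|Y-Y'\|^2\le4g^2N(\lambda h)^2h^{\alpha/2}$. Choosing $h=(g^2N\lambda^2)^{-2/(4+\alpha)}$ yields

$$I_{IP}\le\tfrac d2\log\big[1+(g^2N\lambda^2)^{2/(4+\alpha)}\big]+2. \tag{S4}$$

Next let $\alpha=1$. Put $X_0'=e^{-h}X_0+\sqrt{1-e^{-2h}}\,G$, with $G$ an independent standard Gaussian. Let $Q$ be the path $X'_u=e^{-u}X_0'+(X_u-e^{-u}X_0)$, and let $Y'$ be its signal.

The process in parentheses is independent of $(X_0,X_0')$, so $I(X_0;Q)$ is as before. The correlation of $X_u$ and $X_u'$ is at least $e^{-h}$, so $\|Y-Y'\|^2\le4g^2N\sqrt h$. Choosing $h=(g^2N)^{-2}$ yields

$$I_{IP}\le\tfrac d2\log(1+g^4N^2)+2. \tag{S5}$$

Equations (S4) and (S5) give the upper bounds in Theorem 2.

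### B. Proof of Theorem 3

Set $d'=d$ for the classes "sig" and "all". For "syn", set $d'=1$ and $\alpha=1$.

Fix an integer $k\ge2$ and let $\ell=\lceil\sqrt{6\log k}\rceil$. Divide $[-\ell,\ell]$ into intervals of length $1/k$ and add the two tails, whose total Gaussian mass is at most $k^{-3}$. Products of these intervals partition $\mathbb R^{d'}$ into $(2\ell k+2)^{d'}$ boxes. Let $\Pi$ be the Gaussian conditional expectation on this partition.

Take $f$ with $|f|\le1$ and put $\tilde f=f-\Pi f$. By Eq. (S2),

$${\rm Var}\,\mu(\tilde f)\le\lambda\sum_{n\ge1}\frac{\|\tilde f_n\|^2}n=\lambda\sup\big\{(\mathbb E\tilde fG)^2:\ \mathbb E|\nabla G|^2\le1\big\}.$$

The Gaussian measure restricted to a box $D$ has Poincaré constant $c_D\le\min(1,{\rm diam}^2D)$, by the Brascamp–Lieb and Payne–Weinberger inequalities. Since $\tilde f$ has mean zero on each box, Cauchy–Schwarz gives

$${\rm Var}\,\mu(\tilde f)\le\lambda\sum_Dc_D\,\mathbb E[\tilde f^2;D].$$

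Unbounded boxes contribute at most $Ck^{-3}$ to the sum, and bounded boxes at most $Ck^{-2}$.

Suppose now that $f(s)=\varphi(\omega\cdot s)$, with $|\omega|=1$ and $\varphi$ monotone. On bounded boxes,

$$|\tilde f(s)|\le\big|\varphi(\omega\cdot s+\sqrt{d'}/k)-\varphi(\omega\cdot s-\sqrt{d'}/k)\big|.$$

The right side is at most $2$ and has mean $O(1/k)$, so these boxes contribute only $Ck^{-3}$. In every case, ${\rm Var}\,\mu(\tilde f)\le C\lambda k^{-2-\alpha}$.

Apply this decomposition to each $F_i/g$, or to each $\phi_{ij}$ in the class "syn". The piecewise constant parts contribute to $Y$ a vector in a fixed subspace $V$ of dimension at most $d(2\ell k+2)^{d'}$. The remainder has total variance at most $C\lambda Nk^{-2-\alpha}$.

Bound $\Sigma(1+\Sigma)^{-1}$ by the identity on $V$ and by $\Sigma$ on $V^\perp$. This gives

$$n_{\rm eff}\le C(k\sqrt{\log k})^{d'}+C\lambda Nk^{-2-\alpha}.$$

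The choice $k=2+\lceil(\lambda N)^{1/(d'+2+\alpha)}\rceil$ yields $\lambda n_{\rm eff}\le N^{\zeta+o(1)}$. Equation (4) completes the proof. ∎

## SIII. Imaging the trajectory with random weights

Let $L=\log N$. We abbreviate "with probability tending to one" as w.h.p.

Fix a smooth radial function $\psi$ with $0\le\psi\le1$, equal to one on $B(0,1/2)$ and supported in $B(0,1)$. Let $r\le1$ be a power of $N$, and put $\psi_y(z)=\psi((z-y)/r)$. Let $\mathcal Y$ be a grid of $N^{O(1)}$ points such that every point of $B(0,L)$ is within $r/4$ of it.

The next lemma uses the random-feature representations of Ref. [10].

**Lemma S2.** *Suppose $Nr^\alpha\ge1$. For both sigmoidal and periodic integration there are i.i.d. pairs $(w_i,\theta_i)$ and affine functions $\hat m(y)$ of $x$ such that, w.h.p.,*

$$\max_{y\in\mathcal Y}|\hat m(y)-\mu(\psi_y)|\le L^3(Nr^\alpha)^{-1/2}. \tag{S6}$$

*Proof.* Write $\psi(z)=\int\hat\psi(k)\cos(k\cdot z)\,dk$, where $\hat\psi$ is real, radial and rapidly decreasing. We construct coefficients $c_i(y)$ and bounded constants $e(y)$ such that

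$$e(y)+g^{-1}\mathbb E[c_i(y)F_i(z)]=\psi_y(z)\qquad\text{for }|z|\le L, \tag{S7}$$

with the left side bounded by a constant for all $z$.

*Periodic case.* Draw $k_i$ with density $|\hat\psi|/\|\hat\psi\|_{L^1}$ and, independently, $\theta_i$ uniformly in $[0,2\pi]$. Set $w_i=k_i/r$, $e(y)=0$, and

$$c_i(y)=2\|\hat\psi\|_{L^1}\,{\rm sign}(\hat\psi(k_i))\cos(w_i\cdot y-\theta_i).$$

Averaging over $\theta_i$ and then over $k_i$ gives Eq. (S7).

*Sigmoidal case.* Start with $F_i(z)=g\,{\rm sign}(\omega_i\cdot z-b_i)$. Here $\omega_i$ is uniform on the unit sphere, and $b_i$ is independent and uniform in $[-L,L]$. In polar coordinates, $\psi(z)=\mathbb E_\omega\Psi(\omega\cdot z)$, where

$$\Psi(t)=|S^{d-1}|\int_0^\infty k^{d-1}\hat\psi(k)\cos(kt)\,dk.$$

Both $\Psi$ and $\Psi'$ are bounded, and $\Psi'$ is square integrable by Plancherel's theorem. Put $\Psi_{y,\omega}(b)=\Psi((b-\omega\cdot y)/r)$. For $|t|\le L$,

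$$\tfrac12\int_{-L}^L\Psi_{y,\omega}'(b)\,{\rm sign}(t-b)\,db=\Psi_{y,\omega}(t)-\tfrac12\big[\Psi_{y,\omega}(L)+\Psi_{y,\omega}(-L)\big].$$

The left side is constant in $t$ beyond $\pm L$. Thus Eq. (S7) holds with $c_i(y)=L\Psi'_{y,\omega_i}(b_i)$ and $e(y)=\frac12\mathbb E_\omega[\Psi_{y,\omega}(L)+\Psi_{y,\omega}(-L)]$.

*Concentration.* In both cases, $|c_i|\le CLr^{-\alpha}$ and $\mathbb Ec_i^2\le CLr^{-\alpha}$. Define

$$\hat m(y)=e(y)+\frac1{gN}\sum_ic_i(y)x_i.$$

Given the input path, the summands are i.i.d. and bounded by $|c_i|(g+|Z_i|)$. By Bernstein's inequality, a deviation larger than $t$ from the conditional mean has probability at most

$$2\exp[-cNr^\alpha\min(t,t^2)/L].$$

When $t$ is half the right side of Eq. (S6), this is at most $2e^{-cL^2}$, which allows a union bound over $\mathcal Y$. The conditional bias is at most $C\mu(\{|z|>L\})$ for all $y$. Its expectation is at most $Ce^{-cL^2}$, so it is negligible w.h.p.

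*From the sign function to $\phi$.* Take $w_i=\kappa\omega_i$ and $\theta_i=\kappa b_i$. At fixed $N$, the signal converges in $L^2$ to that of the sign function as $\kappa\to\infty$. Because of the Gaussian noise, the joint law of $((\omega_i,b_i)_i,X,x)$ converges in total variation. Choose $\kappa=\kappa_N$ so that this distance tends to zero. For $\tanh$, $\kappa=N^2$ suffices. ∎

## SIV. Necks of Brownian paths

Let $d\ge3$, and let $W$ be a two-sided Brownian motion with $W_0=0$ and variance $2$ per coordinate per unit time. We use three published almost sure facts.

- **(B1)** There is $t\in(0,1)$ with $W[0,t)\cap W(t,1]=\emptyset$ [11].
- **(B2)** If $W[0,1]\setminus\{W_t\}$ is disconnected, then $W_t$ is visited only once during $[0,1]$. This is Theorem 1.4 of Ref. [12], in the form stated in Sec. 5 of Ref. [7].
- **(B3)** The path has no triple points [13].

Write $K^\delta$ for the closed $\delta$-neighborhood of a set $K$. A curve *crosses the shell* $(y;\rho,\rho')$ if it joins $\{|z-y|\le\rho\}$ to $\{|z-y|\ge\rho'\}$. We say that $K$ has an *$\varepsilon$-neck* in this shell if some closed ball of radius $\varepsilon$ meets every crossing curve contained in $K$. This property passes to subsets of $K$.

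**Lemma S3 (one strand).** *There are $\Lambda>3$ and $p>0$ with the following property. For every $\varepsilon>0$ there is $\delta>0$ such that $W[0,\infty)^\delta$ has an $\varepsilon$-neck in $(0;3,\Lambda)$ with probability at least $2p$.*

*Proof.* Fix $t'<1$ such that (B1) holds with some $t\le t'$ with positive probability. The ray from $W_1$ in a fixed direction almost surely misses $W[0,t']$. Indeed, the projection of $W_{1-v}-W_1$ orthogonal to that direction is a Brownian motion in dimension at least two, so it never returns to zero.

With positive conditional probability, the path after time $1$ follows this ray closely until it is far away. By transience, it can then avoid $W[0,t']$ forever. So, with positive probability, there is $t>0$ such that $K_1=W[0,t]$ and $K_2=W[t,\infty)$ meet only at $z=W_t$.

The set $K_1$ is compact, and $K_2$ is closed and misses the origin. By scaling, there is $\Lambda$ such that, with some probability $3p>0$, we also have $K_1\subset B(0,\Lambda-1)$ and $K_2\subset\{|\cdot|>4\}$.

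On this event, compactness gives $K_1^\delta\cap K_2^\delta\subset B(z,\varepsilon)$ for all small enough $\delta<1$. A crossing curve in $K_1^\delta\cup K_2^\delta$ starts in the first set and ends in the second. By connectedness it meets their intersection. Taking a small deterministic $\delta$ loses at most $p$ in probability. ∎

**Lemma S4 (two strands).** *In each time direction, take the piece of $W$ from its first hit of radius $1$ to its first hit of radius $3\Lambda$. Let $q(\varepsilon)$ be the probability that the union $K$ of these two pieces has an $\varepsilon$-neck in $(0;1,3\Lambda)$. Then $q(\varepsilon)\to0$ as $\varepsilon\to0$.*

*Proof.* Suppose $K$ has an $\varepsilon$-neck for every $\varepsilon$. A limit point $z$ of the centers of the balls then lies on every crossing curve in $K$.

Let $K'$ be the whole range of $W$ between its two exits from $B(0,3\Lambda)$. After its last visit to the closed unit ball, a crossing curve in $K'$ lies in $K$. Hence $|z|\ge1$, and $z$ lies on every crossing curve in $K'$.

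Both strands therefore visit $z$, at times $t_-<0<t_+$. By (B3), these are the only visits. They occur strictly between the two exit times, since the exit points almost surely differ.

The loop $W[t_-,t_+]$ meets the two outer portions of the path in $K'$ only at $z$. Otherwise, one could travel from $0$ to radius $3\Lambda$ within $K'$ while avoiding $z$. Consequently, for a rational interval $J$ slightly larger than $[t_-,t_+]$, the set $W(J)\setminus\{z\}$ is disconnected although $z$ is a double point. By (B2), applied to countably many intervals, this has probability zero. ∎

To transfer these lemmas to the input, we use the following comparison.

**Lemma S5.** *For each $u$, the law of $(X_{u+v}-X_u)_{|v|\le1}$ is at most $e^d$ times the law of $(W_v)_{|v|\le1}$.*

*Proof.* Let $p_I$ be the standard Gaussian density. Compare the stationary path on $[u-1,u+1]$ with Brownian motion started from Lebesgue measure. By Girsanov's and Itô's formulas, its density is

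$$\sqrt{p_I(X_{u-1})\,p_I(X_{u+1})}\;\exp\int_{u-1}^{u+1}\Big(\frac d2-\frac{|X_v|^2}4\Big)dv.$$

Bound the exponential by $e^d$ and integrate over translations of the path. By Cauchy–Schwarz, the square root integrates to at most one. ∎

## SV. Decoding the present input

We now prove the lower bounds in Theorem 2. Assume first that $\alpha\beta<2$. The remaining case is treated at the end of this section.

### A. Choice of scales

Let $\gamma=(1+2\beta)/(4+\alpha)$. For small $\eta>0$, define

$$r=N^{-\gamma+3\eta},\quad R=N^\eta r,\quad a=\lambda r^2,\quad T=L/\lambda,\quad\Delta=r^2/L^2.$$

Here $r$ is the resolution of the image, $R$ is the final accuracy, and $a$ is the typical mass of a recent piece of diameter $r$.

The hypotheses read $\beta>-(d-2)/(2d+\alpha)$ and $\alpha\beta<2$. They give $\gamma>0$, $\beta<2\gamma$, and $\beta+(d-2)\gamma>0$. For small $\eta$, therefore,

$$R,\qquad\lambda R^2,\qquad R^d/a\qquad\text{are all }O(N^{-c}). \tag{S8}$$

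The error in Eq. (S6) equals $aN^{-(6+3\alpha/2)\eta+o(1)}$, so it is at most $aN^{-5\eta}$ for large $N$. In particular, $Nr^\alpha\ge1$ and $aN^{-5\eta}\ge N^{-1/2}$.

Call the multiples of $\Delta$ in $[0,T]$ *grid times*. Their number is at most $1+L^3/a\le N$.

### B. Reconstructing the recent trajectory

W.h.p., Eq. (S6) and the following three events hold.

**(E1)** For all $0\le u\le T$ and $0\le v\le\Delta$, we have $|X_u|<L$ and $|X_{u+v}-X_u|\le r/4$.

It suffices that, at each grid time, $|X_u|\le L-1$ and the displacement over the next $2\Delta$ stays below $r/8$. By Lemma S5 and Gaussian tail bounds, each failure has probability at most $Ce^{-cL^2}$.

**(E2)** During $[0,T]$, the path spends at most $r^2L^2$ in each ball $B(y,r)$ with $y\in\mathcal Y$.

From any starting point, the expected time in such a ball is at most

$$\int_0^T\min\{1,Cr^d(1+v^{-d/2})\}\,dv\le C'r^2,$$

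by $d\ge3$ and Eq. (S8). The Markov property then bounds its $j$th moment by $j!\,(C'r^2)^j$. So the failure probability for each ball is at most $2e^{-cL^2}$.

**(E3)** For $1\le u\le T$, we have $|X_u-X_0|>2R$.

The probability that some grid time $u\ge1/2$ has $|X_u-X_0|\le3R$ is at most $CR^d(1+L^3/a)$, which tends to zero. Event (E1) covers the intermediate times.

On these events, the mass near a grid point is controlled in both directions. If $u\le T$ and $|y-X_u|\le r/4$, then

$$\mu(\psi_y)\ge e^{-\lambda u}a/(2L^2).$$

If $B(y,r)$ is not visited during $[0,u]$, with $u\le T$, then

$$\mu(\psi_y)\le e^{-\lambda u}aL^2+N^{-1}.$$

If it is not visited during $[0,T]$, then $\mu(\psi_y)\le N^{-1}$.

Let $\Gamma$ be the union of the closed balls of radius $r$ around the grid points with $\hat m(y)\ge aN^{-4\eta}$. Call $y$ *bright* if $\hat m(y)\ge aN^{-\eta}$. Since $e^{-\lambda\eta T}=N^{-\eta}$, the preceding bounds give

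$$X[0,3\eta T]\subset\Gamma\subset X[0,T]^{2r}. \tag{S9}$$

They also show that the grid point $y_0$ nearest to $X_0$ is bright, and that every bright point is within $r$ of $X[0,2\eta T]$. The gap between the two thresholds prevents the faded end of the image from being mistaken for the present one.

### C. Finding the free end

Take $\Lambda$ and $p$ from Lemma S3. Set $\rho_j=(6\Lambda)^jN^{\eta/2}r$, and let $n$ be the largest integer with $6\Lambda\rho_n\le R$. Then $n\sim\eta L/(2\log6\Lambda)$. A small constant $\varepsilon$ is chosen below.

We say that $y$ *passes* if $\Gamma$ has an $\varepsilon\rho_j$-neck in $(y;2\rho_j,2\Lambda\rho_j)$ for at least $pn$ indices $j\in\{1,\dots,n\}$. The decoder outputs any bright point that passes, or the origin if there is none.

*The point $y_0$ passes.* Take $\delta$ from Lemma S3. Consider the events that $W[0,\infty)^{\delta\rho_j}$ has an $\varepsilon\rho_j$-neck in $(0;3\rho_j,\Lambda\rho_j)$. Brownian scaling is ergodic, so these events form a stationary ergodic sequence whose law does not depend on $N$. Each has probability at least $2p$. Hence, w.h.p., at least $pn$ of the first $n$ occur.

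For large $N$ we have $2r\le\delta\rho_j$ for all $j$. Passing to subsets and applying Lemma S5, we find that w.h.p. $X[0,1]^{2r}$ has an $\varepsilon\rho_j$-neck in $(X_0;3\rho_j,\Lambda\rho_j)$ for at least $pn$ indices.

A curve in $\Gamma$ crossing $(y_0;2\rho_j,2\Lambda\rho_j)$ has an initial portion that crosses $(X_0;3\rho_j,\Lambda\rho_j)$ inside $B(X_0,R)$. By (E3) and Eq. (S9), this portion lies in $X[0,1]^{2r}$. Thus $y_0$ passes.

*Distant bright points fail.* For a grid time $u$, follow $X$ from age $u$ in both directions until it leaves $B(X_u,R)$. Call the resulting range $K_u$. Let $G_u$ be the event that:

- both exits occur within time $R^2L^2$; and
- $K_u$ has an $\varepsilon\rho_j$-neck in $(X_u;\rho_j,3\Lambda\rho_j)$ for fewer than $pn$ indices.

By Lemma S5, we may estimate the probability that $G_u$ fails with $W$ in place of $X$, at the cost of a factor $e^d$. The first condition fails with probability at most $Ce^{-cL^2}$.

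For the second, consider the two pieces running from the first hit of radius $\rho_j$ to the first hit of radius $3\Lambda\rho_j$. Let $D_j$ be the event that their union has an $\varepsilon\rho_j$-neck in that shell. A neck of the whole range implies $D_j$.

The events $D_1,\dots,D_{j-1}$ are determined when the two strands reach radius $3\Lambda\rho_{j-1}=\rho_j/2$. Given this history, their hitting points at radius $\rho_j$ have a bounded joint density with respect to the uniform law, by the Poisson kernel. The conditional probability of $D_j$ is thus at most $Cq(\varepsilon)$, with $C$ depending only on $d$. Therefore

$$\mathbb P(\text{at least }pn\text{ of the }D_j\text{ occur})\le2^n\,(Cq(\varepsilon))^{pn}.$$

By Lemma S4, we can fix $\varepsilon$ so small that this is at most $N^{-2}$ for large $N$. Then, w.h.p., $G_u$ holds at every grid time.

Now let $y$ be bright. It is within $2r$ of $X_u$ for some grid time $u\le2\eta T$. Suppose that $|X_u-X_0|>R$. One strand then exits before reaching age zero. The other exits by age $u+R^2L^2$, which is below $3\eta T$ by Eq. (S8). Hence $K_u\subset\Gamma$.

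Every curve crossing $(X_u;\rho_j,3\Lambda\rho_j)$ also crosses $(y;2\rho_j,2\Lambda\rho_j)$. If $y$ passed, $K_u$ would have at least $pn$ necks, contradicting $G_u$.

We conclude that, w.h.p., the decoder returns $\hat s$ with

$$|\hat s-X_0|\le R+2r\le2N^{-\gamma+4\eta}. \tag{S10}$$

### D. Computing the mutual information

Let $\mathcal W$ denote the random weights and thresholds, which are independent of the input. Under the product of the marginal laws of $X_0$ and $\hat s$, the event in Eq. (S10) has probability at most $CR^d$. Data processing gives

$$\mathcal C\ge I(X_0;x\mid\mathcal W)\ge I(X_0;\hat s)\ge(1-o(1))\log\frac1{CR^d}-\log2.$$

Thus $\liminf\mathcal C/\log N\ge d(\gamma-4\eta)$, and we let $\eta\to0$.

It remains to treat $\alpha=1$ and $\beta\ge2$. Take $r=N^{-1+\eta}$ and $\Delta=r^2/L^2$. The error in Eq. (S6) tends to zero, and $\lambda\Delta\to\infty$. W.h.p., $|X_0|<L$ and the path stays within $r/4$ of $X_0$ up to age $\Delta$.

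On this event $\mu(\psi_{y_0})\ge1-e^{-\lambda\Delta}$, while $\mu(\psi_y)\le e^{-\lambda\Delta}$ whenever $|y-X_0|>2r$. The maximizer of $\hat m$ is therefore within $2r$ of $X_0$ w.h.p. The same information bound, with $\eta\to0$, gives $\liminf\mathcal C^{\rm sig}/\log N\ge d$.

Together with Eqs. (S4) and (S5) and the inequality $\mathcal C^{\rm per}\le\mathcal C^{\rm all}$, this proves Theorem 2. ∎

## SVI. Divergence in every input dimension

It suffices to use one input coordinate, so let $d=1$. Write $\mu_\lambda$ to display the discount rate. We show that $\mu_\lambda$ determines $\mu_{2\lambda}$ almost surely. The argument is a discounted version of the formula for the spatial quadratic variation of local time [14].

Choose a smooth $\chi$ supported in $[-1,1]$ with $\sum_{l\in\mathbb Z}\chi(z-l)^2=1$. Let $f_l(z)=\int_{-\infty}^z\chi(nt-l)\,dt$, so that $|f_l|\le2/n$. Itô's formula for $e^{-\lambda u}f_l(X_u)$ gives

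$$O_l:=\lambda^{-1}\mu_\lambda(\lambda f_l-f_l''+zf_l')=f_l(X_0)+\sqrt2\,J_l,$$

where

$$J_l=\int_0^\infty e^{-\lambda u}\chi(nX_u-l)\,dB_u.$$

The quadratic variation of this integral is $V_l=\int_0^\infty e^{-2\lambda u}\chi(nX_u-l)^2du$. By the transition density bound, its mean is at most $C/n$ from every starting point. The Markov property then gives $\mathbb EV_l^2\le C/n^2$.

The variables $J_l^2-V_l$ are stochastic integrals whose integrands have disjoint supports when the indices differ by at least two. Such pairs are orthogonal. By the Burkholder–Davis–Gundy inequality, each variable has second moment at most $C/n^2$.

Let $G$ be continuous with compact support, so that only $O(n)$ values $G(l/n)$ are nonzero. Then $\sum_lG(l/n)(J_l^2-V_l)\to0$ in $L^2$. The terms involving $f_l(X_0)$ contribute $O(n^{-1/2})$ in $L^1$ to $\sum_lG(l/n)O_l^2$. Finally, $\sum_lG(l/n)\chi(nz-l)^2\to G(z)$ uniformly. Hence

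$$\lambda\sum_lG(l/n)\,O_l^2\longrightarrow\mu_{2\lambda}(G)\quad\text{in probability.}$$

The left side is a function of $\mu_\lambda$. Iterating, $\mu_\lambda$ determines every $\mu_{2^j\lambda}$. These measures converge to the point mass at $X_0$, so $\mu_\lambda$ determines $X_0$.

Now take an infinite sequence of drives $g\,{\rm sign}(s-b_i)$ in which every rational threshold occurs infinitely often. By the law of large numbers, $(x_i)_{i\ge1}$ determines $\mu_\lambda$, and therefore $X_0$. Since $X_0$ has a continuous law, $I(X_0;x_1,\dots,x_N)$ increases to infinity.

For each $N$, Lemma S1 shows that the drives $g\,\phi(\kappa(s-b_i))$ approach the same information as $\kappa\to\infty$. This proves Theorem 4. ∎
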